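# Finding the Best Linear Model in High Dimensions Is Gaussian Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sattar and Oymak showed that projected gradient descent (PGD) estimates the best linear model from $n\ll p$ samples without a realizability assumption. We ask which noise the algorithm actually sees. We show that, for every convex regularizer, it sees Gaussian noise with the classical sandwich covariance. Our contributions are: 1) For subgaussian data, PGD agrees to leading order with a Gaussian denoiser once $n\gg\omega^2+\operatorname{polylog}p$, where $\omega$ is the Gaussian width. The features may be arbitrarily dependent. 2) For tails $\exp(-t^a)$ with $1\le a\le2$, the noise becomes Gaussian in all norms at $n=p^{1-a/2}$, and this threshold is sharp up to logarithms. 3) Both results follow from a Bernstein inequality with leading constant one that holds in every norm.

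## I. Introduction

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $x$ is centered with identity covariance. The best linear model $\vartheta^\star=(\theta^\star,\mu^\star)=(\mathbb E[yx],\mathbb E[y])$ minimizes $\mathbb E(y-\langle\theta,x\rangle-\mu)^2$. Suppose $\theta^\star$ lies in a closed convex set $\mathcal K$, such as a sublevel set of a regularizer. Write $\mathcal K_{\rm ext}=\mathcal K\times\mathbb R$, and let $\tilde X$ have rows $\tilde x_i=(x_i,1)$. Sattar and Oymak [1] estimate $\vartheta^\star$ by
$$\vartheta_{\tau+1}=\mathcal P_{\mathcal K_{\rm ext}}\big(\vartheta_\tau+\eta\tilde X^T(\mathbf y-\tilde X\vartheta_\tau)\big),\qquad \vartheta_0\in\mathcal K_{\rm ext}.\tag{1}$$
They bound the error, up to constants and logarithms, by a Gaussian width for subgaussian data and by a perturbed width for subexponential data. They conclude that the residual $w=y-\langle\vartheta^\star,\tilde x\rangle$ acts like independent noise.

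For fixed $p$ and $n\to\infty$, one can say which noise this is [5], [6]. The estimate behaves like the denoiser
$$\vartheta^G=\mathcal P_{\mathcal K_{\rm ext}}\big(\vartheta^\star+G/\sqrt n\big),\qquad G\sim\mathcal N(0,\Sigma),\quad\Sigma=\mathbb E[w^2\tilde x\tilde x^T].\tag{2}$$
When $n\ll p$, the effective noise $\sum_iw_i\tilde x_i$ has far fewer summands than coordinates, and the regularizer can test it against exponentially many directions. Does (2) still describe PGD, whatever the regularizer? How many samples does it take before only the covariance matters?

### A. Relation to Prior Work

The bounds in [1]–[4] carry constants that depend on Orlicz norms. For subexponential data they also involve chaining functionals other than the Gaussian width. Exact error formulas are known for Gaussian designs [7], [8], and universality is known for designs with independent entries [9]. Under a small-ball condition alone, Gaussian width does not control the sample size [10].

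Known Gaussian approximations restrict either the test sets or the dimension. The bounds of [11] for polytopes need $n$ to exceed a power of the logarithm of the number of facets. For isotropic vectors, the Berry–Esseen bound for convex sets [12] needs $n\gg p^3$. The Euclidean coupling bound of [13] gives a small relative error only when $n\gg p$. The spectral norm is treated in [14]. We work at the scale of the expected norm, which is coarser than the Berry–Esseen scale, and we cover all norms with polylogarithmic $n$.

The closest work is van Handel's convex-order form of Talagrand's comparison theorem [15], together with the coupling of Hua, Song and Tudose [16]. We use both. Applied to a sum of $n$ vectors of subgaussian norm $R$, they give a Gaussian of scale $CR\sqrt n$ regardless of the covariance.

Our third-order inequality is modeled on Talagrand's lemma for increasing sets [20], through the analogy between monotonicity and convexity in [21]. Related semigroup arguments appear in [22], and the use of tensor symmetry was suggested by [23]. Completing a martingale to a Gaussian is an idea of Maurey; see [24].

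### B. Contributions

- **The law of the estimate:** For subgaussian data, we couple PGD with (2).
- **The price of heavy tails:** For Orlicz-$a$ data, we bound the error by the width of $\Sigma^{1/2}$ times the tangent ball, with constant one. The tails add a term of order $1/n$, which we determine up to logarithms.
- **Comparison in every norm:** We dominate a sum of subgaussian vectors by a Gaussian with nearly the same covariance. This gives one coupling that is accurate in all norms.

### C. Paper Organization

Section II fixes notation and lists the cited tools. Section III states the results, and Section IV gives a matching example. Section V contains the main proofs and Section VI concludes. Supporting results are proved in the Appendix.

## II. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product of vectors, matrices or tensors. The vector $g$ is standard Gaussian and $\omega(T)=\mathbb E\sup_{v\in T}\langle v,g\rangle$. Constants $c,C>0$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. Orlicz norms are
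$$\|z\|_{\psi_a}=\sup_{|v|\le1,\;q\ge1}q^{-1/a}\big(\mathbb E|\langle v,z\rangle|^q\big)^{1/q}.$$

**Definition II.1** ([1]). A dataset is *$\sigma$-Orlicz-$a$* if $\|x\|_{\psi_a}$ is bounded by a fixed absolute constant and $\|w\|_{\psi_a}\le\sigma$. The cases $a=2$ and $a=1$ are called $\sigma$-subgaussian and $\sigma$-subexponential.

The *tangent ball* $\mathcal C$ is the closed cone generated by $\mathcal K-\theta^\star$, intersected with the unit ball. Define $\mathcal C_{\rm ext}$ in the same way from $\mathcal K_{\rm ext}-\vartheta^\star$. We take $a\in[1,2]$ and set
$$\bar\omega=\omega(\mathcal C)+1,\qquad K_a=p^{(2-a)/4},\qquad N=n+p+2,$$
$$e=\sum_{i=1}^nw_i\tilde x_i,\qquad\nu=\sup_{v\in\mathcal C_{\rm ext}}\langle v,e\rangle,\qquad\rho=\sup_{u,v\in\mathcal C_{\rm ext}}|u^T(I-\eta\tilde X^T\tilde X)v|.$$
Then $\mathbb Ee=0$, $\|\Sigma\|\le C\sigma^2$ and $\omega(\mathcal C_{\rm ext})\le\bar\omega$.

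**Technical approach:** Let $h_\tau=\vartheta_\tau-\vartheta^\star$ and $\mathcal D=\mathcal K_{\rm ext}-\vartheta^\star$. Then $h_{\tau+1}=\mathcal P_{\mathcal D}((I-\eta\tilde X^T\tilde X)h_\tau+\eta e)$. Convex projections obey
$$|\mathcal P_{\mathcal D}u-\mathcal P_{\mathcal D}u'|^2\le\langle\mathcal P_{\mathcal D}u-\mathcal P_{\mathcal D}u',\,u-u'\rangle.\tag{3}$$
Taking $u'=0$ gives the recursion used in [1]:
$$|h_{\tau+1}|\le\rho|h_\tau|+\eta\nu.\tag{4}$$
To study $e$, we start with a Gaussian vector and extract the summands from it one at a time. Each extraction uses up a random amount of covariance, whose mean is nearly the covariance of the summand. A matrix Chernoff bound shows that the supply lasts.

We use the following known results.

**(F1)** [15, Thm. 1.1] If $z$ is centered and $\|z\|_{\psi_2}\le c$, then $\mathbb Ef(z)\le\mathbb Ef(g)$ for all convex $f$.

**(F2)** [16, Prop. 3.3] Let $z$ be finitely supported, with $\mathbb Ef(z)\le\mathbb Ef(g/2)$ for all convex $f$. There is a coupling with $\mathbb E[g\mid z]=z$ in which each conditional law of $g$ has a log-concave density with respect to $\mathcal N(0,I)$.

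**(F3)** [17] If $\nabla^2\Phi\preceq\beta I$ and $\nabla^2\Psi\succeq\alpha I\succ0$, the Brenier map from the density $e^{-\Phi}$ to the density $e^{-\Psi}$ is $\sqrt{\beta/\alpha}$-Lipschitz.

**(F4)** [18, Thm. 2.11] For integrable $Z,Z'$, the infimum of $\mathbb E|Z-\mathbb E[Z'\mid Z]|$ over couplings equals the supremum of $\mathbb Ef(Z)-\mathbb Ef(Z')$ over convex 1-Lipschitz $f$.

**(F5)** [19, Thm. 4.1.1] For $d_1\times d_2$ matrices $M_k$ and $q\ge1$,
$$\Big(\mathbb E\Big\|\sum_kg_kM_k\Big\|^q\Big)^{1/q}\le C\sqrt{q+\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_kM_kM_k^T\Big\|,\Big\|\sum_kM_k^TM_k\Big\|\Big\}^{1/2}.$$

We also use that the expectation of a convex function of a centered Gaussian increases with its covariance.

## III. Main Results

**Theorem III.1 (Subgaussian).** Let $\varepsilon\in(0,1)$. Suppose the dataset is $\sigma$-subgaussian, $\eta=1/n$ and $n\ge C_\varepsilon(\bar\omega^2+\log^{48}N)$. The data can be coupled with $G\sim\mathcal N(0,\Sigma)$ so that, with probability at least $1-\varepsilon$,
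$$|\vartheta_{\tau+1}-\vartheta^G|\le\varepsilon\,\frac{\sigma\bar\omega}{\sqrt n}$$
for all $\tau\ge0$ with $2^{-\tau}|h_0|\le\sigma\bar\omega/\sqrt n$. The coupling does not depend on $\mathcal K$.

**Theorem III.2 (Orlicz-$a$, including subexponential).** Let $\varepsilon\in(0,1)$ and $t\ge1$. Suppose the dataset is $\sigma$-Orlicz-$a$, $0<\eta\le\|\tilde X\|^{-2}$, and
$$n\ge C_\varepsilon\big((\bar\omega+t)^2+\bar\omega K_a\log^{13}N\big).$$
With probability at least $1-2e^{-t^2/2}-CN^{-100}$, all iterates satisfy
$$|h_\tau|\le\Big(1-\frac{\eta n}2\Big)^\tau|h_0|+\frac{(1+\varepsilon)\,\omega(\Sigma^{1/2}\mathcal C_{\rm ext})+C\sigma t}{\sqrt n}+C_\varepsilon\sigma\,\frac{(\bar\omega+t)K_a\log^{13}N}{n}.$$

The step size that [1] uses for subexponential data meets this condition with high probability. If $\mathcal K-\theta^\star$ is a cone, the mean error of (2) is exactly $\omega(\Sigma^{1/2}\mathcal C_{\rm ext})/\sqrt n$. Theorem III.1 therefore shows that the leading constant cannot be lowered.

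### A. Comparing a Sum with a Gaussian

In the next two theorems the vectors lie in $\mathbb R^d$, and $N$ is any number with $N\ge n+d+1$.

**Theorem III.3 (Comparison).** Let $z_1,\dots,z_n$ be independent and centered, with $\|z_i\|_{\psi_2}\le R$ and $V=\sum_i\mathbb Ez_iz_i^T$. For $\varepsilon\in(0,1]$, set
$$\Gamma_0=(1+\varepsilon)V+\lambda^2I,\qquad\lambda=CR\,\varepsilon^{-3/2}\log^{11}N.$$
Every convex 1-Lipschitz function $f$ satisfies
$$\mathbb Ef\Big(\sum_iz_i\Big)\le\mathbb Ef(\Gamma_0^{1/2}g)+CRN^{-100}.$$

A bounded set $T\ni0$ has radius at most $\sqrt{2\pi}\,\omega(T)$. Hence
$$\mathbb E\sup_{v\in T}\Big\langle v,\sum_iz_i\Big\rangle\le\sqrt{1+\varepsilon}\;\omega(V^{1/2}T)+C\varepsilon^{-3/2}R\log^{11}N\;\omega(T).\tag{5}$$
As in Bernstein's inequality, the tail parameter $R$ is not multiplied by $\sqrt n$.

**Theorem III.4 (Coupling).** Suppose in addition that the $z_i$ are identically distributed with covariance $\Sigma$. For each $\varepsilon\in(0,1]$, they can be coupled with $G\sim\mathcal N(0,\Sigma)$ so that every seminorm $\|\cdot\|_\circ$ satisfies
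$$\mathbb E\Big\|\frac1{\sqrt n}\sum_iz_i-G\Big\|_\circ\le C\Big(\varepsilon\|\Sigma\|^{1/2}+\frac{R\log^{22}N}{\varepsilon^4\sqrt n}\Big)\mathbb E\|g\|_\circ.$$

### B. Identifying the Noise due to Nonlinearity

**Corollary III.5 (Effective noise).** For a $\sigma$-Orlicz-$a$ dataset, the conclusions of Theorems III.3 and III.4 hold for $z_i=w_i\tilde x_i$ with $R=C\sigma K_a\log^2N$.

Thus $e/\sqrt n$ is close to $\mathcal N(0,\Sigma)$ in all norms once $n\gg p^{1-a/2}\log^{48}N$. The proof is a truncation, given in Section VII-D.

## IV. A Matching Example

**Proposition IV.1.** Let $a\in[1,2)$, $b\ge1$ and $bK_a\le n\le cK_a^2$. There are a 1-Orlicz-$a$ dataset with inputs in $\mathbb R^{p+1}$ and $\Sigma=I$, and a convex cone $\mathcal K$ with $\bar\omega\le Cb\sqrt{\log p}$, with the following property. With probability at least $1/2$, we have $\nu\ge cbK_a$, and every minimizer $\hat\vartheta$ of $|\mathbf y-\tilde X\vartheta|$ over $\mathcal K_{\rm ext}$ satisfies
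$$|\hat\vartheta-\vartheta^\star|\ge\frac{c\,bK_a}{n\log^{14}p}.$$

So the last term of Theorem III.2 is necessary up to logarithms. Taking $b=1$ also shows that Gaussian approximation of $e/\sqrt n$ fails when $n\ll p^{1-a/2}/\log p$.

*Proof.* Let $k$ be the least even integer with $k\ge p^{a/2}$. There is a $k$-wise independent vector $\zeta$ of $p$ uniform signs with at most $(2p)^k$ atoms. The classical construction evaluates a random polynomial of degree less than $k$ at $p$ points of a binary field of size less than $2p$, and keeps one bit of each value.

Let $x=(\xi,\zeta)$, where $\xi$ and the label $y$ are further independent signs. Then $\vartheta^\star=0$ and $\Sigma=I$. For unit $v$, the $L^q$ norm of $\langle v,x\rangle$ is at most $C\sqrt q$ when $q\le k$, by Khintchine's inequality. When $q>k$, it is at most $\sqrt{p+1}\le2q^{1/a}$. Hence the dataset is 1-Orlicz-$a$.

Put $m=b\sqrt{p/k}\in[bK_a/2,\,bK_a]$, so that $m\le n\le c\sqrt p$. Let $\mathcal Z$ be the symmetric convex hull of the atoms of $\zeta$, and define
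$$\mathcal K=\{(s,u):s\ge0,\ u\in s(m/p)\mathcal Z\}.$$
Then $\omega(\mathcal C)\le1+(m/p)\,\omega(\mathcal Z)\le Cb\sqrt{\log p}$.

Let $Z$ have rows $\zeta_i$. We have $\mathbb E\|ZZ^T/p-I\|_F^2\le n^2/p\le c^2$, and Corollary III.5 gives $\mathbb E\nu\le Cm\log^{14}p$. By Markov's inequality, with probability at least $1/2$,
$$\|ZZ^T/p-I\|\le\tfrac12,\qquad\Big|\sum_iy_i\xi_i\Big|\le4\sqrt n\le\tfrac m4,\qquad\nu\le Cm\log^{14}p.$$
The vector $v=(1,\frac m{pn}Z^T\mathbf y,0)$ lies in $\mathcal K_{\rm ext}$ and has $|v|\le2$. On this event, $\langle e,v\rangle=\langle\mathbf y,\tilde Xv\rangle\ge m/4$ and $|\tilde Xv|\le3\sqrt n$. In particular $\nu\ge m/8$.

Finally, $\tilde X\hat\vartheta$ is the projection of $\mathbf y$ onto the polyhedral cone $\tilde X\mathcal K_{\rm ext}$. Therefore
$$\frac{m^2}{144n}\le|\tilde X\hat\vartheta|^2=\langle e,\hat\vartheta\rangle\le\nu|\hat\vartheta|.\qquad\blacksquare$$

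## V. Proofs of Main Theorems

Throughout this section, $\ell=\log N$.

### A. Proof of Theorem III.3

We need two lemmas, which are proved in the Appendix. The first extracts a subgaussian vector from a Gaussian and describes what remains.

**Lemma V.1 (Extraction).** There is an absolute $c_0>0$ such that the following holds. Let $\delta\in(0,1/10]$, and let $z$ be centered and finitely supported with $\|z\|_{\psi_2}\le c_0\sqrt\delta$. For each atom $x$ there is a $C^{1,1}$ function $\varphi_x$ such that:

1. $0\preceq\nabla^2\varphi_x\preceq\delta I$ and $\mathbb E\nabla\varphi_x(g)=0$.
2. $z+g-\nabla\varphi_z(g)\sim\mathcal N(0,I)$ when $g$ is independent of $z$.
3. The matrices $B_x=\mathbb E\nabla^2\varphi_x(g)$ obey $(2-\delta)\,\mathbb EB_z\preceq\mathbb Ezz^T$.

Call a $C^{1,1}$ function *$\kappa$-regular* if its Hessian lies between $\alpha I$ and $\kappa\alpha I$ almost everywhere, for some $\alpha>0$. Set $\Lambda=C\log^{11}(3d\kappa)$. The second lemma replaces $\nabla\varphi_x$ by its linear part.

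**Lemma V.2 (Linearization).** Let $F,\varphi$ be $\kappa$-regular, with $\mathbb E\nabla\varphi(g)=0$. Let $Y\sim\mathcal N(0,\Gamma)$ be independent of $g$, where $\Gamma\succeq LI$ and $L\ge2$. Then
$$\mathbb E\langle\nabla F(g+Y),\nabla\varphi(g)\rangle\le e^{2\Lambda/\sqrt L}\,\big\langle\mathbb E\nabla^2F(g+Y),\,\mathbb E\nabla^2\varphi(g)\big\rangle.$$

*1) Reductions.* Let $S_k=\sum_{i\le k}z_i$. If $\varepsilon<1/N$, the claim follows from (F1), since $\|S_n\|_{\psi_2}\le CR\sqrt n$. Assume $\varepsilon\ge1/N$, put $\delta=\varepsilon/10$, and rescale so that $R=c_0\sqrt\delta$.

Conditioning $z_i$ on a finite $\sigma$-field increases neither its covariance nor its Orlicz norm. By martingale convergence, we may assume that the $z_i$ are finitely supported.

After subtracting an affine function, $f$ is nonnegative and 2-Lipschitz, with $f(0)=0$. For $\iota=N^{-140}$, define
$$F(s)=\min_u\Big\{f(u)+\frac{|s-u|^2}{2\iota}\Big\}+\frac\iota2|s|^2.$$
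Then $F\ge0$ and $f-2\iota\le F\le f+\iota|\cdot|^2/2$. Also $F$ is $\kappa$-regular with $\kappa=2N^{280}$. Choose $L$ with $2/\delta\le L\le C\delta^{-2}\ell^{22}$ and $e^{2\Lambda/\sqrt L}\le1+\delta$.

*2) Extracting one summand.* Apply Lemma V.1 to each $z_i$, suppressing the index $i$ in $\varphi_x$ and $B_x$. Set
$$\tilde B_x=(1+\delta)(B_x+I/n),\qquad\Delta_i=(2+\delta)\tilde B_{z_i},\qquad U(s,\Gamma)=\mathbb EF(s+\Gamma^{1/2}g).$$
The $\Delta_i$ are independent and $0\preceq\Delta_i\preceq3I$. We claim that
$$\mathbb E\,U(s+z_i,\Gamma-\Delta_i)\le U(s,\Gamma)\qquad\text{whenever }\Gamma\succeq(L+4)I.\tag{6}$$

Fix $z_i=x$ and put $\Gamma'=\Gamma-I-\Delta_i\succeq LI$. Take $Y\sim\mathcal N(0,\Gamma')$ and $Y'\sim\mathcal N(0,\Gamma-I)$, independent of $g$. The vector $Y+\tilde B_x\Gamma'^{-1}Y$ has covariance
$$\Gamma'+2\tilde B_x+\tilde B_x\Gamma'^{-1}\tilde B_x\preceq\Gamma'+(2+\delta)\tilde B_x=\Gamma-I.$$
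Write $\zeta=s+x+g+Y$. Monotonicity in the covariance, followed by convexity at $\zeta$, gives
$$\begin{aligned}\mathbb EF(s+x+g-\nabla\varphi_x(g)+Y')&\ge\mathbb EF\big(\zeta+\tilde B_x\Gamma'^{-1}Y-\nabla\varphi_x(g)\big)\\&\ge\mathbb EF(\zeta)+\mathbb E\langle\nabla F(\zeta),\tilde B_x\Gamma'^{-1}Y\rangle-\mathbb E\langle\nabla F(\zeta),\nabla\varphi_x(g)\rangle.\end{aligned}$$

Let $A=\mathbb E\nabla^2F(\zeta)$. By Gaussian integration by parts, the middle term equals $\langle A,\tilde B_x\rangle$. Lemma V.2, applied to $F(s+x+\cdot)$ and $\varphi_x+|\cdot|^2/(2n)$, gives
$$\mathbb E\langle\nabla F(\zeta),\nabla\varphi_x(g)\rangle+\operatorname{tr}A/n\le\langle A,\tilde B_x\rangle.$$
Hence
$$\mathbb EF(s+x+g-\nabla\varphi_x(g)+Y')\ge\mathbb EF(\zeta)=U(s+x,\Gamma-\Delta_i).$$
By Lemma V.1, the average of the left side over $x$ is $U(s,\Gamma)$. This proves (6).

*3) Iterating.* Let $\Gamma_k=\Gamma_0-\sum_{i\le k}\Delta_i$. The events $\mathcal E_k=\{\Gamma_k\succeq(L+4)I\}$ decrease. By (6) and $F\ge0$, the process equal to $U(S_k,\Gamma_k)$ on $\mathcal E_k$ and to zero elsewhere is a supermartingale. With Jensen's inequality, this gives
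$$\mathbb E[F(S_n)\mathbf 1_{\mathcal E_n}]\le U(0,\Gamma_0).$$

The matrix Chernoff argument [19, Cor. 3.4.2 and Lem. 5.4.1] yields
$$\mathbb E\operatorname{tr}\exp\Big(\frac\delta3\sum_i\Delta_i-\frac{e^\delta-1}3\sum_i\mathbb E\Delta_i\Big)\le d.$$
So, with probability at least $1-N^{-202}$,
$$\sum_i\Delta_i\preceq(1+\delta)\sum_i\mathbb E\Delta_i+\frac{609\ell}\delta I\preceq(1+\varepsilon)V+\Big(3+\frac{609\ell}\delta\Big)I.$$
The last step uses part 3 of Lemma V.1. If the constant in $\lambda$ is large, then $\lambda^2\ge L+7+609\ell/\delta$, and thus $\mathbb P(\mathcal E_n^c)\le N^{-202}$. We conclude that
$$\mathbb Ef(S_n)\le\mathbb Ef(\Gamma_0^{1/2}g)+\iota\big(2+\tfrac12\operatorname{tr}\Gamma_0\big)+2(\mathbb E|S_n|^2)^{1/2}N^{-101}.$$
Here $\operatorname{tr}\Gamma_0\le CN^{25}$, $\mathbb E|S_n|^2\le2ndR^2$ and $R\ge cN^{-1/2}$. The last two terms are therefore at most $CRN^{-100}$. $\blacksquare$

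### B. Proof of Theorem III.4

We apply Theorem III.3 first to blocks of the sum, and then to the errors left by those blocks.

Rescale so that $R=1$, and write $v=\|\Sigma\|^{1/2}$ and $m=\lceil\varepsilon^{-2}\ell^{22}\rceil$. If $n<m$, any coupling works, by (F1). Otherwise split the sum into $m$ blocks $Z_j$, each with $n_j\le2n/m$ terms. Set
$$\lambda=C\varepsilon^{-3}\ell^{11}\le CN^{3/2},\qquad\Gamma_j=(1+\varepsilon^2)n_j\Sigma+\lambda^2I.$$
By Theorem III.3 and (F4), there are independent pairs $(Z_j,G_j)$ with $G_j\sim\mathcal N(0,\Gamma_j)$ such that $Z_j'=\mathbb E[G_j\mid Z_j]$ obeys $\mathbb E|Z_j-Z_j'|\le CN^{-100}$.

The $L^4$ norms of $|Z_j|$ and $|Z_j'|$ are at most $CN^2$. By interpolation, the $L^2$ norm of $|Z_j-Z_j'|$ is at most $CN^{-32}$. The covariances of $Z_j$ and $Z'_j$ thus differ by at most $C$ in spectral norm. The independent centered vectors $U_j=G_j-Z_j'$ satisfy
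$$\operatorname{Cov}U_j=\Gamma_j-\operatorname{Cov}Z_j'\preceq\varepsilon^2n_j\Sigma+C\lambda^2I,\qquad\|U_j\|_{\psi_2}\le2\|G_j\|_{\psi_2}\le C\big(v\sqrt{n/m}+\lambda\big).$$

Every seminorm is Lipschitz with constant $\sqrt{\pi/2}\,\mathbb E\|g\|_\circ$. A second use of Theorem III.3, with accuracy parameter one, gives
$$\begin{aligned}\mathbb E\Big\|\sum_jU_j\Big\|_\circ&\le C\Big(\varepsilon v\sqrt n+\lambda\sqrt m+\ell^{11}\big(v\sqrt{n/m}+\lambda\big)\Big)\mathbb E\|g\|_\circ\\&\le C\big(\varepsilon v\sqrt n+\varepsilon^{-4}\ell^{22}\big)\mathbb E\|g\|_\circ.\end{aligned}$$
On an enlarged space, write $\sum_jG_j=\sqrt n\,G+G'$, with $G\sim\mathcal N(0,\Sigma)$ and $G'\sim\mathcal N(0,\varepsilon^2n\Sigma+m\lambda^2I)$. Then
$$\sum_iz_i-\sqrt n\,G=G'-\sum_jU_j+\sum_j(Z_j-Z_j').$$
The first and third terms obey the same bound as the second. The construction did not involve the seminorm. $\blacksquare$

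### C. Proof of Theorem III.1

Let $r=\sigma\bar\omega/\sqrt n$ and $\delta=c\varepsilon^4$. Use the seminorm $\|u\|_\circ=\sup_{v\in\mathcal C_{\rm ext}}|\langle v,u\rangle|$, for which $\mathbb E\|g\|_\circ\le2\bar\omega$. Take the coupling of Corollary III.5 with parameter $\delta$.

By [1, Thm. III.5], if $n\ge C(\bar\omega+t)^2$, then $\rho\le C(\bar\omega+t)/\sqrt n$ with probability at least $1-4e^{-t^2}$. Combine this with Markov's inequality. For large $C_\varepsilon$, with probability at least $1-\varepsilon$,
$$\rho\le\delta,\qquad\|e/n-G/\sqrt n\|_\circ\le C\delta r/\varepsilon,\qquad\|G/\sqrt n\|_\circ\le Cr/\varepsilon.$$
Put $h^G=\vartheta^G-\vartheta^\star=\mathcal P_{\mathcal D}(G/\sqrt n)$. By (3) and (4), the vectors $h^G$, $h_\tau$ and $h_{\tau+1}$ have norm at most $Cr/\varepsilon$ for the stated $\tau$. Using (3) again,
$$|h_{\tau+1}-h^G|^2\le\big(|h_{\tau+1}|+|h^G|\big)\big(\|e/n-G/\sqrt n\|_\circ+\rho|h_\tau|\big)\le C\delta r^2/\varepsilon^2\le\varepsilon^2r^2.\qquad\blacksquare$$

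### D. Proof of Theorem III.2

Let $\delta=\varepsilon/4$.

*1) Lower bounding the singular values.* Let $\phi(s)=\min(s^2,M^2)$ with $M^2=C/\delta$. Since fourth moments are bounded, $\mathbb E\phi(\langle\tilde x,v\rangle)\ge1-\delta/2$ for all unit $v$. Let $\epsilon_i$ be independent signs. Apply symmetrization, contraction and the bounded differences inequality. With probability at least $1-e^{-t^2/2}$, all unit $v\in\mathcal C_{\rm ext}$ satisfy
$$\frac{|\tilde Xv|^2}n\ge1-\frac\delta2-\frac{4M}n\,\mathbb E\sup_{u\in\mathcal C_{\rm ext}}\Big\langle u,\sum_i\epsilon_i\tilde x_i\Big\rangle-\frac{M^2t}{2\sqrt n}.$$
Corollary III.5, for the dataset with labels $\epsilon_i$, bounds the expectation by $C(\sqrt n+K_a\ell^{13})\bar\omega$. The right side is then at least $1-\delta$. Since $I-\eta\tilde X^T\tilde X\succeq0$, the Cauchy–Schwarz argument of [1] gives $\rho\le1-(1-\delta)\eta n$. By (4),
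$$|h_\tau|\le(1-\eta n/2)^\tau|h_0|+\frac\nu{(1-\delta)n}.\tag{7}$$

*2) Upper bounding the noise.* Let $\lambda=C_\varepsilon\sigma K_a\ell^{13}$ be given by Corollary III.5 with parameter $\delta$. Set
$$m=\sqrt{(1+\delta)n}\;\omega(\Sigma^{1/2}\mathcal C_{\rm ext})+\lambda\bar\omega,\qquad s=C\sigma\sqrt n+\lambda.$$
The function $f(u)=(\sup_{v\in\mathcal C_{\rm ext}}\langle v,u\rangle-m-st)_+$ is convex and 1-Lipschitz. Gaussian concentration gives
$$\mathbb Ef(\Gamma_0^{1/2}g)\le s\int_t^\infty e^{-u^2/2}du\le se^{-t^2/2}.$$
By Corollary III.5 and $s\ge R$,
$$\mathbb P\big(\nu>m+s(t+1)\big)\le\mathbb Ef(e)/s\le e^{-t^2/2}+CN^{-100}.$$
Substitute this into (7) and use $\sqrt{1+\delta}/(1-\delta)\le1+\varepsilon$. $\blacksquare$

## VI. Conclusion

The noise that PGD sees is, to leading order, Gaussian with covariance $\mathbb E[w^2\tilde x\tilde x^T]$. This holds for all convex regularizers once $n$ exceeds $p^{1-a/2}$ by a polylogarithmic factor, and no smaller power of $p$ suffices.

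The results have three limitations. The logarithmic exponents are large and have not been optimized. The factor $K_a$ is a worst case over regularizers, so the bound of [1] remains better for sparse models with subexponential data and $n\ll\sqrt p$. Finally, for $a<2$ we couple the noise and bound the error, but we do not couple the iterates themselves.

## VII. Appendix

### A. Proof of Lemma V.1

For small $c_0$, (F1) lets us apply (F2) to $z/\sqrt\delta$. Let $g_0$ be the resulting Gaussian and let $g_1$ be an independent one. Define
$$W_0=\sqrt\delta\,g_0-z,\qquad W=W_0+\sqrt{1-\delta}\,g_1.$$
Then $z+W\sim\mathcal N(0,I)$ and $\mathbb E[W\mid z]=0$. Given $z=x$, the vector $W$ has a density $e^{-\Phi}$ with
$$\nabla^2\Phi(u)=\frac I{1-\delta}-\frac{\operatorname{Cov}(W_0\mid W=u,\,z=x)}{(1-\delta)^2}.$$
The conditional law in this formula has a potential with Hessian at least $(\frac1\delta+\frac1{1-\delta})I$. By the Brascamp–Lieb inequality, its covariance is at most $\delta(1-\delta)I$. Hence $I\preceq\nabla^2\Phi\preceq(1-\delta)^{-1}I$.

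Apply (F3) to the Brenier map from $\mathcal N(0,I)$ to $e^{-\Phi}$, and to its inverse. The Jacobian of the map lies between $\sqrt{1-\delta}\,I$ and $I$. Writing the map as $u\mapsto u-\nabla\varphi_x(u)$ proves parts 1 and 2.

Integration by parts gives $\mathbb E[g\nabla\varphi_x(g)^T]=B_x$. Taking covariances in part 2, we get
$$2\,\mathbb EB_z=\mathbb Ezz^T+\mathbb E_z\operatorname{Cov}_g(\nabla\varphi_z(g)).$$
The Gaussian Poincaré inequality gives $\operatorname{Cov}(\nabla\varphi_x(g))\preceq\mathbb E(\nabla^2\varphi_x(g))^2\preceq\delta B_x$. This proves part 3. $\blacksquare$

### B. Proof of Lemma V.2

We use the following inequality, which is proved in the next subsection.

**Lemma VII.1 (Third order versus second order).** Let $F,\varphi$ be $\kappa$-regular on $\mathbb R^d$. Let $A$ and $D$ be the second and third derivatives of $s\mapsto\mathbb EF(s+g)$ at zero. Define $B$ and $D'$ in the same way from $\varphi$. Then $|\langle D,D'\rangle|\le\Lambda\langle A,B\rangle$.

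Set $\bar F(u)=\mathbb EF(u+\sqrt{L/2}\,g)$ and $\bar\varphi(v)=\mathbb E\varphi(v+g/\sqrt2)$. Translating and rescaling Lemma VII.1 shows that, for all $u,v$,
$$|\langle\nabla^3\bar F(u),\nabla^3\bar\varphi(v)\rangle|\le\frac{2\Lambda}{\sqrt L}\langle\nabla^2\bar F(u),\nabla^2\bar\varphi(v)\rangle.\tag{8}$$

For $s\in[0,1]$, let $(u_s,v_s)$ be centered and jointly Gaussian, with covariances $I+\Gamma-\frac L2I$ and $\frac12I$, and cross-covariance $sI$. This pair exists because the first covariance is at least $2I$. Define $q(s)=\mathbb E\langle\nabla\bar F(u_s),\nabla\bar\varphi(v_s)\rangle$. Gaussian interpolation gives
$$q'(s)=\mathbb E\langle\nabla^2\bar F(u_s),\nabla^2\bar\varphi(v_s)\rangle,\qquad q''(s)=\mathbb E\langle\nabla^3\bar F(u_s),\nabla^3\bar\varphi(v_s)\rangle.$$
By (8) and Grönwall's inequality, $q'(s)\le e^{2\Lambda/\sqrt L}q'(0)$. Since $q(0)=0$, we obtain $q(1)\le e^{2\Lambda/\sqrt L}q'(0)$. Now $q(1)$ is the left side of Lemma V.2, and $q'(0)$ is the inner product on its right. $\blacksquare$

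### C. Proof of Lemma VII.1

Scale both Hessians to lie between $I$ and $\kappa I$. In this subsection $\ell=\log(3d\kappa)$ and $H=\nabla^2F(g)$. Then $A=\mathbb EH$. The tensors
$$D_{ijk}=\mathbb E[g_iH_{jk}]\qquad\text{and}\qquad\mathbb E[(g_ig_j-\delta_{ij})H_{kl}]\tag{9}$$
are fully symmetric, since they are derivatives of one smooth function.

For orthogonal projections $P,P'$ and a random matrix $M=PMP'$, we have
$$\mathbb E|\langle H,M\rangle|\le C\sqrt{\operatorname{tr}(PA)\operatorname{tr}(P'A)}\,\big(\mathbb E\|M\|^\ell\big)^{1/\ell}.\tag{10}$$
Indeed, $H\succeq0$ gives $|\langle H,M\rangle|\le\sqrt{\operatorname{tr}(PH)\operatorname{tr}(P'H)}\,\|M\|$. The ratio $h$ of this square root to the one in (10) satisfies $h\le\kappa$ and $\mathbb Eh\le1$. Hölder's inequality then gives $\mathbb E[h\|M\|]\le\kappa^{1/\ell}(\mathbb E\|M\|^\ell)^{1/\ell}$.

*1) Testing against one tensor.* For a 3-tensor $T$, let $T_{(i)}$ be its flattening with the $i$th index as the row index. Put $Q_i(T)=T_{(i)}T_{(i)}^T$ and $s_i=\|T_{(i)}\|$. Suppose $T=(P_1\otimes P_2\otimes P_3)T$ for orthogonal projections $P_i$, and write $\alpha_i=\operatorname{tr}(P_iA)$ and $\beta_i=\operatorname{tr}(P_iB)$. We claim that
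$$|\langle D,T\rangle\langle D',T\rangle|\le C\ell\max_is_i^2\alpha_i\beta_i.\tag{11}$$
By the symmetry of $D$ and $D'$, we may assume $s_1\ge s_2\ge s_3$.

Define $J_{jk}=\sum_ig_iT_{ijk}$, so that $\langle D,T\rangle=\mathbb E\langle H,J\rangle$. By (10) and (F5),
$$\langle D,T\rangle^2\le C\ell\,\alpha_2\alpha_3s_2^2.\tag{12}$$

For a second bound, write $\langle H,J\rangle=\langle H^{1/2}P_2,H^{1/2}J^T\rangle$. Cauchy–Schwarz gives $\langle D,T\rangle^2\le\alpha_2\,\mathbb E\operatorname{tr}(JHJ^T)$. Define $M=M(g)$ by $M_{ij}=\sum_kT_{ijk}g_k$. The symmetry of the fourth-order tensor in (9) lets us exchange $(i,i')$ with $(k,k')$:
$$\begin{aligned}\mathbb E\operatorname{tr}(JHJ^T)&=\sum T_{ijk}T_{i'jk'}\,\mathbb E[g_ig_{i'}H_{kk'}]\\&=\langle A,Q_3(T)\rangle+\mathbb E\langle H,\,MM^T-\mathbb EMM^T\rangle.\end{aligned}$$
The first term is at most $\alpha_3s_3^2$.

To bound the second term, take an independent copy $g'$ and put $u=(g+g')/\sqrt2$ and $v=(g-g')/\sqrt2$. Then
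$$M(g)M(g)^T-M(g')M(g')^T=M(u)M(v)^T+M(v)M(u)^T.$$
By Jensen's inequality, the $L^\ell$ norm of $\|MM^T-\mathbb EMM^T\|$ is at most twice that of $\|M(u)M(v)^T\|$. Apply (F5) in $v$ and then in $u$. The result is at most $C\ell$ times the largest norm of four flattenings of $\sum_jT_{ijk}T_{i'jl}$:

- The flattenings $i\,|\,i'kl$ and $ikl\,|\,i'$ have norm at most $s_1s_2$. To see this, contract one copy of $T$ with a unit vector in its first index, and then contract over $j$.
- The flattening $ik\,|\,i'l$ is $T_{(2)}^TT_{(2)}$, which has norm $s_2^2$.
- The flattening $il\,|\,i'k$ has norm at most $s_3^2$, because
$$\sum_{i,i',j}\Big(\sum_kT_{ijk}Y_{i'k}\Big)\Big(\sum_lT_{i'jl}X_{il}\Big)\le s_3^2\|X\|_F\|Y\|_F.$$

All four are at most $s_1s_2$. Using (10) with $P=P'=P_1$, we obtain
$$\langle D,T\rangle^2\le\alpha_2\alpha_3s_3^2+C\ell\,\alpha_1\alpha_2s_1s_2.\tag{13}$$

Split $X=\langle D,T\rangle^2$ as $X_1+X_2$, with nonnegative parts bounded by the two terms of (13). Split $Y=\langle D',T\rangle^2$ in the same way. Put $\gamma_i=s_i^2\alpha_i\beta_i$. Bounding the unsplit factors by (12) gives
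$$XY\le X_1Y+XY_1+X_2Y_2\le C\ell\,\gamma_2\gamma_3+C\ell^2\gamma_1\gamma_2.$$
This proves (11).

*2) Splitting $D'$ into pieces with flat marginals.* For integers $0\le b\le\log_2\kappa$, let $\Pi_b$ be the spectral projection of $B$ on $[2^b,2^{b+1})$. Let $k_*=\lceil\log_2d\rceil$, and define
$$I_k=[2^{-k-1},2^{1-k}]\quad(0\le k<k_*),\qquad I_{k_*}=[0,2^{1-k_*}].$$
Choose a continuous partition of unity $(\chi_k)$ on $[0,1]$ with $\chi_k$ supported in $I_k$. There are $m\le C\ell^2$ labels $u=(b,k)$.

Let $\mathcal W$ be the compact convex set of matrices $W\succeq0$ that commute with every $\Pi_b$ and have $\operatorname{tr}W\le1$. For $W\in\mathcal W$, put $E_u=\Pi_b\chi_k(W)$ and $P_u=\Pi_b\mathbf 1_{I_k}(W)$. Then
$$\sum_uE_u=I,\qquad\operatorname{rank}P_u\le2^{k+1},\qquad\|P_uWP_u\|\le2^{1-k},\qquad\sum_u2^bP_u\preceq3B.\tag{14}$$
For a triple of labels $\mathbf u$, define
$$T_{\mathbf u}=(E_{u_1}\otimes E_{u_2}\otimes E_{u_3})D',\qquad t_{\mathbf u}=\langle D',T_{\mathbf u}\rangle.$$
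We have $\sum_{\mathbf u}T_{\mathbf u}=D'$. Also $t_{\mathbf u}\ge\|T_{\mathbf u}\|_F^2$, since the $E_u$ are positive semidefinite contractions.

Fix $\iota>0$ and consider the continuous map
$$W\longmapsto\frac1{3m^3}\sum_{\mathbf u}\sum_{i=1}^3\frac{Q_i(T_{\mathbf u})}{t_{\mathbf u}+\iota}.$$
Each summand has trace at most one and is supported in the range of a single $\Pi_b$. The map therefore sends $\mathcal W$ into itself, and by Brouwer's theorem it has a fixed point.

At that point, $Q_i(T_{\mathbf u})\preceq3m^3(t_{\mathbf u}+\iota)W$. Compress this inequality by $P_{u_i}$ and use (14). For the tensor $T_{\mathbf u}$ and the projections $P_{u_i}$, we get
$$s_i^2\le3m^3(t_{\mathbf u}+\iota)\,2^{1-k_i},\qquad\beta_i\le2^{k_i+1}2^{b_i+1}.$$
If $t_{\mathbf u}\ge\iota$, dividing (11) by $t_{\mathbf u}$ gives
$$|\langle D,T_{\mathbf u}\rangle|\le C\ell m^3\sum_{i=1}^32^{b_i}\operatorname{tr}(P_{u_i}A).$$
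If $t_{\mathbf u}<\iota$, then $|\langle D,T_{\mathbf u}\rangle|\le\sqrt\iota\,\|D\|_F$. Summing over $\mathbf u$ with the last bound in (14),
$$|\langle D,D'\rangle|\le C\ell m^5\langle A,B\rangle+m^3\sqrt\iota\,\|D\|_F.$$
Let $\iota\to0$ and use $m\le C\ell^2$. $\blacksquare$

### D. Proof of Corollary III.5

Take $\sigma=1$. The $L^q$ norms of $w$ and $|\tilde x|$ are at most $q$ and $Cq\sqrt p$. Hence the event
$$\mathcal A=\{|w|\le C\log N,\ |\tilde x|\le C\sqrt p\log N\}$$
has $\mathbb P(\mathcal A^c)\le N^{-404}$. Let $z=w\tilde x\mathbf 1_{\mathcal A}-\mathbb E[w\tilde x\mathbf 1_{\mathcal A}]$. Using $\min(s,t)\le s^{a/2}t^{1-a/2}$, we find
$$\|z\|_{\psi_2}\le C\log N\,\sup_{q\ge1}\frac{\min(q^{1/a},\sqrt p\log N)}{\sqrt q}\le CK_a\log^2N.$$

Cauchy–Schwarz gives $\mathbb E[w^2|\tilde x|^2\mathbf 1_{\mathcal A^c}]\le CpN^{-202}$. Since $\mathbb E[w\tilde x]=0$, it follows that
$$\mathbb E\Big|e-\sum_iz_i\Big|\le CN^{-100},\qquad\operatorname{Cov}z\preceq\Sigma,\qquad\operatorname{tr}(\Sigma-\operatorname{Cov}z)\le CN^{-200}.$$
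Apply Theorems III.3 and III.4 to the truncated vectors $z_i$. For the coupling, add an independent $\mathcal N(0,\Sigma-\operatorname{Cov}z)$ vector to the Gaussian. The displayed errors are absorbed in the stated bounds. $\blacksquare$
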